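# Finite Perturbation of All Linear Objectives on a Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a polytope, adding a small enough multiple of the squared distance from a point $x^0$ to any linear objective yields an exact solution of the original problem. We ask which curved feasible sets have the same property. We answer the question for compact convex sets whose extreme points form a compact, connected $C^\infty$ submanifold without boundary and of positive dimension. For such a set the property holds if and only if that manifold lies on a sphere about $x^0$ and has constant principal curvatures. Equivalently, every linear objective reduces by orthogonal projection to a linear program on a polyhedral section through $x^0$. In particular, no positive definite quadratic perturbation serves all linear objectives on the separable states, on nuclear norm balls of tensors of order at least three (all dimensions being at least two), or on trigonometric moment bodies of degree at least two.

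**Key words.** Finite perturbation, exact regularization, proximal point algorithm, isoparametric submanifold

**Abbreviated title.** Perturbation of All Linear Objectives

## 1 Introduction

This work starts from the theorem of Mangasarian and Meyer [10] that a small quadratic perturbation of a linear program produces its least norm solution. Ferris and Mangasarian [3] asked when a convex program behaves in the same way, and related the answer to one-step termination of the proximal point algorithm. Friedlander and Tseng [5] later showed that the property is equivalent to the existence of a multiplier for the problem of minimizing the perturbation over the solution set. These criteria treat one objective at a time. The linear programming theorem, however, describes the **feasible set**: one perturbation function, chosen in advance, works for **every** linear objective. Recent work on exact and average thresholds [6, 4] remains polyhedral. We know of no earlier attempt to determine which curved sets share this property.

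We consider the family of convex programs

$$\underset{x\in S}{\text{minimize}}\quad -\langle c,x\rangle \tag{1}$$

where $c\in\mathbb R^n$ and $S\subset\mathbb R^n$ is compact and convex. The solution set is denoted by $\bar S(c)$. We say that $S$ has the **finite perturbation property at** $x^0$ if for each $c$ there is an $\bar\epsilon>0$, depending on $c$, such that

$$\operatorname*{argmin}_{x\in S}\ -\langle c,x\rangle+\frac\epsilon2\|x-x^0\|^2\ \in\ \bar S(c)\qquad\forall\epsilon\in(0,\bar\epsilon]. \tag{2}$$

Except in Section 4 we make the following assumption.

**(A)** The set $M$ of extreme points of $S$ is a compact, connected, embedded $C^\infty$ submanifold, without boundary and of positive dimension.

This covers the convex hull of any nontrivial orbit of a compact connected group of orthogonal matrices, and hence many standard convex relaxations.

The main result is Theorem 14. Under (A), property (2) holds exactly when $M$ lies on a sphere about $x^0$ and has constant principal curvatures. In that case each problem (1) is a linear program on a section of $S$. The familiar instance is the set of positive semidefinite matrices of trace one, where diagonalizing $c$ reduces (1) to a problem on a simplex. Such reductions are well known [9, 11], and sufficiency follows readily from theorems of Heintze, Olmos and Thorbergsson [7] and Terng [14].

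The new part is necessity, where no symmetry and no uniformity in $\bar\epsilon$ is assumed. Once $M$ lies on a sphere about $x^0$, (2) holds for almost every $c$, by (8) below. The restriction on curvature therefore comes from a null set of objectives. For hypersurfaces of a sphere the conclusion is akin to Wang's theorem on transnormal functions [16]. Our proof works in every codimension, and uses a pivoting step between extreme points modeled on the simplex method.

Section 2 constructs the pivoting step. Section 3 proves the characterization and applies it. Section 4 shows that (A) cannot simply be dropped.

We use the following notation. The 2-norm is $\|\cdot\|$, the nearest point projection onto $A$ is $P_A$, and smooth means $C^\infty$. The normal cone to $S$ at $x$ is $N(x)$. We put $h(c):=\max_{x\in S}\langle c,x\rangle$ and $Z(c):=\bar S(c)\cap M$. The tangent space of $M$ at $p$ is $T_p$, and $V_p:=T_p^\perp\supseteq N(p)$. The normal bundle $\nu M:=\{(p,b)\mid p\in M,\ b\in V_p\}$ has dimension $n$, and $\pi(p,b):=b$. For $(p,b)\in\nu M$, let $B(p,b)$ be the Hessian at $p$ of $-\langle b,\cdot\rangle$ on $M$. It is a symmetric operator on $T_p$, linear in $b$, and

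$$P_{T_p}\dot b=B(p,b)\dot p,\qquad \langle B(p,b)\dot p,\dot p\rangle=-\langle b,\ddot p\rangle \tag{3}$$

along every curve in $\nu M$. Thus $d\pi$ has kernel $\ker B\times\{0\}$ and range $(\ker B)^\perp\subseteq\mathbb R^n$.

A curve or tangent vector in $\nu M$ is **horizontal** if $\dot b=B(p,b)\dot p$. Following horizontal curves over a piecewise smooth path from $p$ to $p'$ gives a linear isometry $\tau:V_p\to V_{p'}$, called a **transport**. By varying the path smoothly, $\tau$ extends to a diffeomorphism between neighborhoods of the two fibers which is a transport on each fiber. The manifold $M$ has **constant principal curvatures** if $B(p,b)$ and $B(p',\tau b)$ always have the same eigenvalues, counted with multiplicity.

## 2 Finite perturbation and the normal cones

From here through Theorem 12 we assume (A) and the finite perturbation property at $x^0$. Projecting $x^0$ onto the affine hull of $S$ changes the objective in (2) by a constant. We may therefore suppose that $x^0=0$ and that $S$ has nonempty interior. The minimizer in (2) is then the least norm point $\bar x$ of $\bar S(c)$, and

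$$c-\epsilon\bar x\in N(\bar x)\qquad\forall\epsilon\in[0,\bar\epsilon]. \tag{4}$$

We first apply this to objectives with a unique solution.

**Lemma 1** *The manifold $M$ lies on a sphere about the origin.*

**Proof** If $\bar S(c)=\{p\}$, then (4) puts both $c$ and $c-\bar\epsilon p$ in $V_p$, so $p\in V_p$. Exposed points are dense in $M$ by Straszewicz's theorem. Hence $p\in V_p$ for all $p\in M$, and $\|p\|$ is constant on the connected manifold $M$. ∎

We scale the sphere to have radius one. Then $B(p,p)=I$, and every transport $V_p\to V_{p'}$ takes $p$ to $p'$. Since $M$ is compact and smooth, there is a $\kappa\ge1$ with $|\langle b,q-p\rangle|\le\frac\kappa2\|b\|\|q-p\|^2$ for all $p,q\in M$ and $b\in V_p$. Taking $b=q-p$ and $\delta:=\kappa^{-2}$ gives

$$1-\langle p,q\rangle\ge2\delta\qquad\text{whenever } q\in M\cap V_p,\ q\ne p. \tag{5}$$

For a unit vector $X\in T_p$, let $\gamma$ be the geodesic of $M$ with $\gamma'(0)=X$, and put $\Theta(p,b,X):=-\langle b,\gamma'''(0)\rangle$. This function is continuous, and linear in $b$. At a maximum, a vanishing second derivative forces a vanishing third derivative, so

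$$b\in N(p),\quad B(p,b)X=0\quad\Longrightarrow\quad\Theta(p,b,X)=0. \tag{6}$$

Suppose that $\lambda$ is an eigenvalue of $B$ of constant multiplicity near $(p,b)$, with $\lambda(p,b)=0$. Then $\lambda$ is smooth. Differentiating the second identity in (3) along the horizontal curve over $\gamma$ gives

$$d\lambda(X,0)=\Theta(p,b,X)\qquad\text{for unit } X\in\ker B(p,b). \tag{7}$$

The next two lemmas do not involve (4). The first is a form of Sard's theorem. The second is the classical mechanism by which curvature surfaces are spheres (compare [2]).

**Lemma 2** *Let $C$ be a smooth submanifold of $\mathbb R^n$. For almost every $b\in C$, we have $\ker B(p,b)\perp T_bC$ for all $p\in M$ with $b\in V_p$.*

**Proof** Take local coordinates $(u,y)$ in which $C=\{y=0\}$, and pull them back by $\pi$. For each index set $\alpha$, let $W_\alpha\subseteq\nu M$ be the submanifold on which the $y_j$, $j\in\alpha$, vanish and have independent differentials. For almost every $b\in C$, $u(b)$ is a regular value of $u$ on every $W_\alpha$. At a point over such a $b$, choose $\alpha$ maximal with independent differentials. The tangent space of $W_\alpha$ there is $\ker dy$, and $d\pi$ maps it onto $T_bC$. Hence $T_bC\subseteq(\ker B)^\perp$. ∎

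**Lemma 3** *Let $H\subset\nu M$ be a smooth hypersurface along which $\ker d\pi$ has constant dimension $k$ and is tangent to $H$. Then locally $\pi$ is a submersion from $H$ onto a submanifold $C$ of codimension $k+1$, and $\langle b,p\rangle=\varphi(b)$ on $H$ for a smooth function $\varphi$ on $C$. With $z(b):=\nabla\varphi(b)\in T_bC$, the fiber over $b$ is an open subset of*

$$\Sigma_b:=\{x\mid \|x\|=1,\ P_{T_bC}\,x=z(b)\}.$$

*If $\Sigma_b$ has more than one point, it is a round $k$-sphere with center $z(b)$.*

**Proof** The restriction of $\pi$ to $H$ has constant rank $n-1-k$, so locally it is a submersion with connected $k$-dimensional fibers. Since $d\langle b,p\rangle=\langle p,db\rangle$, the function $\langle b,p\rangle$ descends to $C$ and has gradient $P_{T_bC}\,p$. The fiber therefore lies in $\Sigma_b$, which is the intersection of the unit sphere with an affine space of dimension $k+1$. It is open there by dimension. ∎

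To describe the boundaries of the normal cones we use a two-point function of the kind found in [1]:

$$\rho(p,b):=\sup_{q\in M\setminus\{p\}}\frac{\langle b,q-p\rangle}{1-\langle p,q\rangle},\qquad (p,b)\in\nu M.$$

It is finite by the choice of $\kappa$. Moreover $\rho(p,b+sp)=\rho(p,b)-s$, and $b\in N(p)$ if and only if $\rho(p,b)\le0$. A unique nondegenerate maximizer persists under small changes of $(p,b)$ in $\nu M$. Hence

$$\rho(p,b)<0\quad\Longleftrightarrow\quad Z(b)=\{p\}\ \text{ and }\ B(p,b)\succ0, \tag{8}$$

and this condition is open. So $\rho$ is upper semicontinuous. Being a supremum, it is also lower semicontinuous. The set $\Lambda:=\{\rho=0\}$ is thus a topological hypersurface: the map $(p,c)\mapsto(p,c-\langle c,p\rangle p)$ takes it homeomorphically onto $\nu_0M:=\{(p,b)\in\nu M\mid b\perp p\}$.

Call $(p,c)\in\Lambda$ **regular of type** $k$ if some neighborhood of it in $\Lambda$ satisfies the hypotheses of Lemma 3. In that case $\varphi=h$ on $C$. For $x\in Z(c)$ the function $h-\langle x,\cdot\rangle$ is minimized at $c$, so

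$$Z(c)\subseteq\Sigma_c. \tag{9}$$

**Lemma 4** *Regular points are dense in $\Lambda$. If $(p,c)\in\Lambda$ is not regular and $\dim\ker B(p,c)=k\ge1$, then it is a limit of regular points of type less than $k$.*

**Proof** The nullity of $B$ is upper semicontinuous, so on each open subset of $\Lambda$ it attains its minimum on an open set. It is therefore enough to treat a point near which the nullity on $\Lambda$ is a constant $k$. We show that such a point is regular if $k\ge1$, and a limit of regular points if $k=0$.

Let $k\ge1$. Nearby points of $\nu M$ have the form $(p',c'+sp')$ with $(p',c')\in\Lambda$ near $(p,c)$. At such a point the least eigenvalue $\lambda$ of $B$ equals $s$ and has multiplicity $k$. Thus $\Lambda=\{\lambda=0\}$ locally, and this hypersurface is smooth. It is tangent to $\ker d\pi$ by (6) and (7).

Let $k=0$, and let $b\mapsto(p(b),b)$ be the local inverse of $\pi$. For $b$ in its domain, consider

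$$W:=\{(q,b)\in\nu M\mid q\ne p(b),\ \langle b,q-p(b)\rangle=0\}.$$

The defining function has differential $\langle q-p(b),db\rangle$, which is nonzero on $(0,q)$ and zero on $\ker d\pi$. So $W$ is a hypersurface tangent to $\ker d\pi$. The map $W\to\nu_0M$ sending $(q,b)$ to $(p(b),b-\langle b,p(b)\rangle p(b))$ is therefore critical wherever $B(q,b)$ is singular. By Sard's theorem, after an arbitrarily small move of $(p,c)$ in $\Lambda$, all points of $Z(c)$ are nondegenerate.

For $b$ near $c$, all maximizers now lie on finitely many smooth branches $p(b),q_1(b),\dots,q_m(b)$. By (8), $\Lambda$ is locally covered by the smooth hypersurfaces $\{(p(b),b)\mid\langle b,q_i(b)-p(b)\rangle=0\}$. These are relatively closed, so in any small neighborhood of $(p,c)$ one of them contains a nonempty open subset of $\Lambda$. By invariance of domain this subset is open in the hypersurface, and its points are regular. ∎

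We shall use the following observation twice. Let $H\subseteq\{\rho\le0\}$ be a smooth hypersurface through $(p,c)$, and let $q\in Z(c)\cap V_p$ with $q\ne p$. The function $(p',c')\mapsto\langle c',q-p'\rangle$ is maximized over $H$ at $(p,c)$, where its differential on $\nu M$ is the nonzero form $\langle q-p,dc\rangle$. Hence

$$T_{(p,c)}H=\ker\langle q-p,dc\rangle,\quad\text{which contains all horizontal vectors.} \tag{10}$$

We now show that at a regular point the solution set of (1) is a Euclidean ball, possibly a segment.

**Theorem 5** *If $(p,c)$ is regular, then $\Sigma_c$ has more than one point, $Z(c)=\Sigma_c$, and $z(c)\in V_x$ for all $x\in\Sigma_c$.*

**Proof** The last assertion follows from the first two. Indeed, $z=z(c)$ is then the least norm point of $\bar S(c)$, and $\langle c-\bar\epsilon z,\cdot\rangle$ is constant on $\bar S(c)$. By (4), both $c$ and $c-\bar\epsilon z$ lie in $N(x)\subseteq V_x$.

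We use induction on the type $k$. For $k=0$, the set $Z(c)$ has at least two points by (8), and $\Sigma_c$ has at most two, so (9) is an equality.

At regular points of a type already treated, the antipode $q:=2z(c)-p$ depends smoothly on $(p,c)$ and lies in $Z(c)\cap V_p$. Given $X\in T_p$, (10) provides a curve in $\Lambda$ with initial velocity $(X,B(p,c)X)$. Along it, $\langle q(t)-q,c(t)-c\rangle\ge0$ because $q(t)\in Z(c(t))$. By (3),

$$\langle B(p,q)X,B(p,c)X\rangle\ge0. \tag{11}$$

Now let $k\ge1$. Since $Z$ has closed graph and $\Sigma_c$ varies continuously, it suffices to treat those $c\in C$ for which Lemma 2 holds. Let $O$ be the interior of $Z(c)$ in $\Sigma_c$, which is nonempty by Lemma 3. For $x\in O$ and a unit vector $X\in T_x\Sigma_c$, apply (3) to a great circle of $\Sigma_c$. We obtain $X\in\ker B(x,c)$ and

$$\langle B(x,b)X,X\rangle=\frac{\langle b,x-z\rangle}{\|x-z\|^2}\qquad\forall b\in V_x. \tag{12}$$

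By continuity both facts hold for $x$ in the closure of $O$. Fix such an $x$. By Lemma 2, $\ker B(x,c)$ is orthogonal to $T_cC$ as well as to $x$, so it equals $T_x\Sigma_c$.

Suppose that $(x,c)$ is not regular. By Lemma 4 it is a limit of regular points $(p_j,c_j)$ of lower type, with antipodes $q_j$. The $k$th smallest eigenvalue of $B(p_j,c_j)$ is positive and tends to zero. Let $X_j$ be a corresponding unit eigenvector, so that $\langle B(p_j,q_j)X_j,X_j\rangle\ge0$ by (11). Along a subsequence, $X_j\to X\in T_x\Sigma_c$ and $q_j\to q\in Z(c)\cap V_x$, with $q\ne x$ by (5). The only point of $\Sigma_c\cap V_x$ other than $x$ that $q$ can be is $2z-x$. Then (12) gives $\langle B(x,q)X,X\rangle=-1$, a contradiction.

So $(x,c)$ is regular of type $k$. By Lemma 3, $Z(c)$ contains a $k$-manifold through $x$, whence $x\in O$. Thus $O$ is open and closed in the connected sphere $\Sigma_c$. ∎

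Let $\mathcal Q$ be the closure of the set of pairs $(p,2z(c)-p)$ with $(p,c)$ regular. The points of $Q(p):=\{q\mid(p,q)\in\mathcal Q\}$ will be called the **neighbors** of $p$. They play the part of adjacent vertices of a polytope.

**Lemma 6**

*(a) $Q(p)$ is a compact subset of $(M\cap V_p)\setminus\{p\}$, and it meets $Z(c)$ whenever $(p,c)\in\Lambda$.*

*(b) Every transport $V_p\to V_{p'}$ preserves $\rho$, maps $N(p)$ onto $N(p')$, and maps $Q(p)$ onto $Q(p')$.*

*(c) If $q\in Q(p)$, then $p\in Q(q)$, and $P_{T_p}$ commutes with $P_{T_q}$.*

**Proof** Part (a) follows from Lemma 4, Theorem 5 and (5) by taking limits.

(b) Let $(p(t),b(t))$ be a smooth horizontal curve on a compact interval, and write $\rho(t)$ for the value of $\rho$ on it. Given $t_0$, use (a) to choose $q\in Q(p(t_0))\cap Z\big(b(t_0)+\rho(t_0)p(t_0)\big)$. Then

$$\rho(t)\ge\frac{\langle b(t),q-p(t)\rangle}{1-\langle p(t),q\rangle}$$

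near $t_0$, with equality at $t_0$. At $t_0$ the numerator and denominator have zero derivative, because $\dot b,\dot p\in T_p$ and $b,p,q\in V_p$. By (5) the denominator is at least $2\delta$ there. Hence $\rho(t)\ge\rho(t_0)-O(|t-t_0|^2)$, uniformly in $t_0$. Exchanging $t$ and $t_0$ shows that $\rho(t)$ is constant. This proves the first two claims.

Let $(p,c)$ be regular with antipode $q$, and let $\tau:V_p\to V_{p'}$ be a transport. By (10), the boundary of $N(p)$ in $V_p$ is smooth at $c$, with outer normal $q-p$. Choose $q'\in Q(p')\cap Z(\tau c)$. Then $q'-p'$ is an outer normal of $N(p')$ at $\tau c$, so it is a positive multiple of $\tau q-p'$. Since $p'$, $q'$ and $\tau q$ are unit vectors, $\tau q=q'\in Q(p')$. Extending $\tau$ to nearby fibers and taking limits gives $\tau Q(p)\subseteq Q(p')$ for all $p$. Reversing the path gives equality.

(c) Both claims are closed conditions, so let $q$ be the antipode at a regular point $(p,c)$. Then $(q,c)\in\Lambda$, and $p$ is the only point of $Z(c)\cap V_q$ other than $q$. By (a), $p\in Q(q)$.

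The map $(p',c')\mapsto(2z(c')-p',c')$ takes a neighborhood of $(p,c)$ in $\Lambda$ diffeomorphically onto a hypersurface through $(q,c)$, to which (10) applies. Hence each $Y\in T_q$ equals $\dot q(0)$ for some smooth curve $(p(t),q(t))$ in $\mathcal Q$ starting at $(p,q)$. By (3), $P_{T_p}Y$ lies in the range of $B(p,q)$. That range lies in $T_q$, since by (b) transports of $q$ remain in $M$. Thus $P_{T_p}T_q\subseteq T_q$, and the projections commute. ∎

For $b\in V_p$, a maximizer of $\langle b,\cdot\rangle$ over $Q(p)$ is called a **best neighbor** for $b$. By Lemma 6(b), transports preserve this relation. The next lemma is the pivoting step. It leads from any nonoptimal critical point to a better critical point.

**Lemma 7** *Let $q\in Q(p)$, $U:=T_p\cap T_q$ and $E:=T_p\cap V_q$, so that $T_p=U\oplus E$.*

*(a) $\ker B(p,q)=E$, and $\dim E$ is locally constant on $\mathcal Q$. Each vector of $E$ is the velocity at $p$ of a smooth curve in $Q(q)$.*

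*(b) If $q$ is a best neighbor for $b\in V_p$, then $b\in V_q$. Moreover $B(p,b)$ preserves $U$ and $E$, commutes with $B(p,q)$, and satisfies*

$$B(p,b)X=B(q,b)B(p,q)X\qquad\forall X\in U. \tag{13}$$

*(c) If in addition $b\notin N(p)$, then $\langle b,q-p\rangle\ge\delta\,\big(h(b)-\langle b,p\rangle\big)>0$.*

**Proof** (a) Transport $q$ along a curve with $\dot p(0)=X$. Since $p(t)\in V_{q(t)}$, (3) gives $P_{T_q}X=B(q,p)B(p,q)X$. So $\ker B(p,q)\subseteq E$. The symmetric operator $B(p,q)$ has range in $U$, which gives the reverse inclusion. The integer $\dim E=\operatorname{tr}(P_{T_p}P_{V_q})$ is continuous on $\mathcal Q$.

Near $(p,q)$ in $\nu M$, let $\Pi$ be the smooth orthogonal projection onto the eigenspaces of $B$ with eigenvalues near zero. Given $X\in E$, integrate from $(p,q)$ the horizontal field whose first component is $\Pi X$. The integral curve stays in $\mathcal Q$, where $B\Pi=0$ because the nullity is locally constant. Its second component is therefore constantly $q$, and its first component lies in $Q(q)$.

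(b) By (a) with $p$ and $q$ exchanged, a maximizer satisfies $b\perp T_q\cap V_p$. Also $b\perp U$, so $b\in V_q$. This remains true when $b$ and $q$ are transported together, so (3) gives

$$P_{T_q}B(p,b)X=B(q,b)B(p,q)X\qquad\forall X\in T_p.$$

Taking $X\in E$ shows that $B(p,b)$ preserves $E$, hence also $U$, and (13) follows. By (13), $\langle B(p,b)X,B(p,q)Y\rangle$ is symmetric in $X,Y\in U$. So the two operators commute on $U$. They commute on $E$ because $B(p,q)$ vanishes there.

(c) Here $\rho:=\rho(p,b)>0$. Choose $q^*\in Q(p)\cap Z(b+\rho p)$. Then

$$\langle b,q-p\rangle\ge\langle b,q^*-p\rangle=\rho\,(1-\langle p,q^*\rangle)\ge2\delta\rho,$$

while $h(b)-\langle b,p\rangle\le2\rho$ by the definition of $\rho$. ∎

## 3 Finite perturbation and curvature

Property (2) concerns only global solutions, while the principal curvatures involve all critical points of linear functions on $M$. In this section we pass from the former to the latter by pivoting. We first locate the origin.

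**Lemma 8** *The origin is an interior point of $S$.*

**Proof** Suppose not. If $0\notin S$, let $D$ consist of the unique minimizer $-P_S0$ of $h+\frac12\|\cdot\|^2$. If $0$ is a boundary point, let $D:=\{c\mid h(c)=0\}=N(0)$. In both cases $D$ contains a nonzero vector, and membership in $D$ depends only on $h(c)$ and $\|c\|$. Also $D\subseteq N(p)$ for some $p\in M$. In the second case, take any extreme point with positive weight in a convex combination equal to $0$.

Let $\tau:V_p\to V_{p'}$ be a transport and $c\in D$. By Lemma 6(b), $h(\tau c)=\langle\tau c,p'\rangle=h(c)$. Thus $\tau D\subseteq D$, and by dimension $\operatorname{span}D=\tau(\operatorname{span}D)\subseteq V_{p'}$. A nonzero vector is therefore normal to $M$ everywhere. So $S$ lies in a hyperplane, a contradiction. ∎

The following theorem is the central step. It extends (6) to nonoptimal critical points with a one-dimensional kernel.

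**Theorem 9** *If $\ker B(p,b)$ is spanned by the unit vector $X$, then $\Theta(p,b,X)=0$.*

**Proof** Let $\Delta\subset\nu M$ be the set where $B$ has nullity one. Near a point of $\Delta$, the zero eigenvalue continues to a smooth simple eigenvalue $\lambda$ with smooth unit eigenvector $X$. Since $\lambda(p,b+sp)=\lambda(p,b)+s$, the set $\Delta$ is a smooth hypersurface.

The **principal curve** through $(p,b)\in\Delta$ is the solution of $\dot p=X$, $\dot b=\lambda X$. Locally and up to time reversal, it is the only horizontal curve through that point with $\|\dot p\|=1$, $\dot b$ parallel to $\dot p$, and $\dot b(0)=0$. By (7), $\|\ddot b(0)\|=|\Theta|$. Also $\|\ddot p(0)\|\ge1$, since $p(t)$ lies on the unit sphere. Hence

$$J(p,b):=\frac{\|\ddot b(0)\|}{\|\ddot p(0)\|^2}$$

is continuous on $\Delta$, and there is a least constant $J^*\in[0,\infty)$ with $J(p,b)\le J^*\|b\|$ on $\Delta$. We must show that $J^*=0$.

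Suppose that $J^*>0$. By Lemma 8, $h\ge r\|\cdot\|$ for some $r\in(0,1)$. Put $\sigma:=(1-\delta^2r^2)^{1/2}<1$ and choose $(p,b)\in\Delta$ with

$$J(p,b)>\sigma J^*\|b\|. \tag{14}$$

We adjust this choice in three ways.

First, since $\Theta\ne0$, (7) shows that $\pi$ immerses $\Delta$ near $(p,b)$ onto a hypersurface. By Lemma 2, after a small move we may assume that $B(x,b)$ has nullity at most one at every critical point $x$ of $\langle b,\cdot\rangle$ on $M$. Second, replacing $b$ by $-b$ if necessary, we may assume that $\langle b,p\rangle\ge0$. Third, the degenerate critical points $x$ with $J(x,b)=J(p,b)$ now form a compact set, and we may assume that $p$ maximizes $\langle b,\cdot\rangle$ over it.

By (6), $b\notin N(p)$. Let $q$ be a best neighbor for $b$. Lemma 7(c) gives

$$\langle b,q\rangle>\langle b,p\rangle,\qquad \langle b,q\rangle\ge\delta h(b)\ge\delta r\|b\|. \tag{15}$$

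Transport $q$ along the principal curve $(p(t),b(t))$. By Lemma 7(b), $b(t)\in V_{q(t)}$, and $B(p(t),q(t))$ preserves the simple eigenline spanned by $\dot p(t)$. Thus $\dot q=\mu\dot p$ for a smooth function $\mu$.

Suppose that $\mu(0)\ne0$. Use the parameter $s$ with $ds=\mu\,dt$. Then $(q,b)$ traces the principal curve through $(q(0),b(0))\in\Delta$, and at $s=0$

$$\frac{d^2q}{ds^2}=\frac{\ddot p}{\mu},\qquad\frac{d^2b}{ds^2}=\frac{\ddot b}{\mu^2}.$$

Hence $J(q,b)=J(p,b)$. By (15) this contradicts the choice of $p$.

Suppose that $\mu(0)=0$. The nullity of $B(p(t),q(t))$ is constant by Lemma 7(a), so its eigenvalue $\mu(t)$ vanishes for small $t$, and $q(t)=q$. The operator $B(p,b-sq)$ annihilates $X$. It is nonsingular on the orthogonal complement of $X$ for $s=0$, hence for all but finitely many $s$. For those $s$, the curve $(p(t),b(t)-sq)$ is principal, and

$$J(p,b)=J(p,b-sq)\le J^*\|b-sq\|.$$

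Letting $s\to\langle b,q\rangle$ and using (15), we obtain $J(p,b)\le\sigma J^*\|b\|$. This contradicts (14). ∎

Theorem 9 is a condition of Dupin type. Conditions of this kind are known to imply tautness, by Thorbergsson [15] for hypersurfaces with constant multiplicities and by recent work of Wiesendorf [17] for smooth submanifolds. We need only the absence of nonglobal local solutions. We do not regard that implication as new, but include a direct proof.

**Theorem 10** *For every $p\in M$, $N(p)=\{b\in V_p\mid B(p,b)\succeq0\}$.*

**Proof** We first show that for each $(p,b)\in\Delta$ there is a circle in $M$ through $p$, tangent to $\ker B(p,b)$, on which $\langle b,\cdot\rangle$ is constant. By Theorem 9 and (7), Lemma 3 applies to $\Delta$ with $k=1$. By continuity it suffices to treat those $b\in C$ for which Lemma 2 holds.

Follow the integral curve of $\ker d\pi$ in $\Delta$ from $(p,b)$ at unit speed. By Lemma 3 its first component is everywhere locally a circular arc, so it stays on $\Sigma_b$. At a finite endpoint $x$, the operator $B(x,b)$ would be singular, with kernel inside $T_x\Sigma_b$ by Lemma 2. Then $(x,b)\in\Delta$, and the curve would continue. So all of $\Sigma_b$ consists of critical points of $\langle b,\cdot\rangle$ on $M$, which proves the claim.

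The inclusion $\subseteq$ in the theorem is clear. Since $N(p)$ is closed and $B(p,p)=I$, it remains to exclude $B(p,b)\succ0$ with $b\notin N(p)$. After a small change of such a pair, $\langle b,\cdot\rangle$ is a Morse function on $M$ with at least two local maxima. As $M$ is connected, two components of the superlevel sets merge at some critical point $x$. By the Morse lemma, $B(x,b)$ has exactly one negative eigenvalue $-a$, which is simple. If $X$ is its eigenvector, then curves leaving $x$ in the directions $X$ and $-X$ enter different components of $\{y\in M\mid\langle b,y-x\rangle>0\}$.

Now $(x,b+ax)\in\Delta$, with kernel spanned by $X$. On the corresponding circle,

$$\langle b,y-x\rangle=a\,(1-\langle x,y\rangle)>0\qquad\text{for } y\ne x.$$

The circle with $x$ removed joins the two components, a contradiction. ∎

It follows that neighbors are joined by half circles in $M$. These produce reflections, as they do in the theory of isoparametric submanifolds [12].

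**Lemma 11** *Let $q\in Q(p)$, and let $R$ be the reflection in the hyperplane $(p-q)^\perp$. Then some transport $V_p\to V_q$ agrees with $R$ on $V_p\cap V_q$.*

**Proof** Suppose first that $q$ is the antipode at a regular point $(p,c)$. By Theorem 10, $B(p,c)\succ0$ would imply $\rho(p,c)<0$, so the type is at least one.

Let $b\in V_p\cap V_q$ be orthogonal to $p-q$. It is orthogonal to $T_p\Sigma_c$ and to $p-z(c)$, so $b\in T_cC$. Take a curve in $C$ with $c(0)=c$ and $\dot c(0)=b$, and define the affine function

$$g(x):=\frac{d^2}{dt^2}\Big|_{t=0}\big[h(c(t))-\langle c(t),x\rangle\big].$$

For $x\in\Sigma_c$, choose a smooth curve $x(t)\in\Sigma_{c(t)}=Z(c(t))$ with $x(0)=x$. Then $\frac d{dt}h(c(t))=\langle\dot c(t),x(t)\rangle$, and (3) gives

$$g(x)=\langle b,\dot x\rangle=\langle B(x,c)\dot x,\dot x\rangle,\qquad B(x,c)\dot x=P_{T_x}b.$$

Since $B(x,c)\succeq0$, we have $g\ge0$ on $\Sigma_c$, with $g(x)=0$ exactly when $b\in V_x$. In particular $g$ vanishes at $p$ and $q$, hence at the center $z(c)$. An affine function that is nonnegative on a sphere and zero at its center vanishes on the sphere. So $b$ is normal to $M$ along $\Sigma_c$.

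Along half of a great circle of $\Sigma_c$ from $p$ to $q$, both the constant field $b$ and the field $x-z(c)$ are horizontal. The resulting transport fixes every such $b$ and reverses $p-q$, as required.

A general pair in $\mathcal Q$ is a limit of these pairs. Along a subsequence the half circles converge smoothly, by (5). The projections $P_{V_p}P_{V_q}$ onto $V_p\cap V_q$ also converge, so the conclusion passes to the limit. ∎

We can now complete the necessary condition.

**Theorem 12** *The manifold $M$ has constant principal curvatures.*

**Proof** Call $(p,b)\in\nu M$ **stable** if $B(p',\tau b)$ is nonsingular for every transport $\tau:V_p\to V_{p'}$. Call $b$ **generic** if $\langle b,\cdot\rangle$ is a Morse function on $M$ with a unique maximizer. Almost every $b$ is generic, by Sard's theorem and the almost everywhere differentiability of $h$.

We claim that for generic $b$, the pair $(p,b)$ is stable for each of the finitely many critical points $p$. For the maximizer this follows from (8) and Lemma 6(b). We proceed by downward induction on the critical value. Let $p$ be another critical point and $q$ a best neighbor for $b$. By Lemma 7, $q$ is a critical point with a larger value, so $(q,b)$ is stable.

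Let $\tau:V_p\to V_{p'}$ be a transport, and put $b':=\tau b$ and $q':=\tau q$. Then $q'$ is a best neighbor for $b'$, so $b'\in V_{p'}\cap V_{q'}$. Let $R$ and $R'$ be the reflections for $(p,q)$ and $(p',q')$, so that $\tau R=R'\tau$ on $V_p$. Lemma 11 supplies transports $\tau_1:V_q\to V_p$ and $\tau_2:V_{p'}\to V_{q'}$. The transport $\omega:=\tau_2\tau\tau_1:V_q\to V_{q'}$ satisfies

$$\omega b=\tau_2R'b'=b',\qquad\omega p=\tau_2q'=p'.$$

Write $T_p=U\oplus E$ and $T_{p'}=U'\oplus E'$ as in Lemma 7. Since $(q,b)$ is stable, $B(q',b')$ is nonsingular. By (13), $B(p',b')$ is nonsingular on $U'$.

For $X\in E$, take a curve $\gamma$ in $Q(q)$ with velocity $X$ at $p$. Then $\omega\gamma$ is a curve through $p'$ in $Q(q')\subseteq M\cap V_{q'}$. So $\omega X\in E'$, and by (3)

$$\langle B(p',b')\omega X,\omega X\rangle=-\langle\omega b,\omega\ddot\gamma\rangle=\langle B(p,b)X,X\rangle.$$

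Since $\dim E'=\dim E$, the restriction of $B(p',b')$ to $E'$ is conjugate to the restriction of $B(p,b)$ to $E$. The latter is nonsingular because $b$ is generic. This proves the claim.

Suppose now that $B(p,b)$ and $B(p',\tau b)$ have different eigenvalues for some $b$ and $\tau$. After adding a multiple of $p$ to $b$, both are nonsingular and have different numbers of negative eigenvalues. This persists near $(p,b)$ when $\tau$ is extended to nearby fibers. As $\pi$ is a local diffeomorphism at $(p,b)$, we may take $b$ generic. But $B$ must be singular somewhere along the horizontal curve from $(p,b)$ to $(p',\tau b)$, contrary to stability. ∎

We now drop the assumption (2) and the normalizations of Section 2. The converse rests on the following known results. A submanifold is **isoparametric** if it has constant principal curvatures and flat normal bundle. Translating its points by a parallel normal field gives its **parallel** manifolds, or its **focal** manifolds when the dimension drops.

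**Lemma 13 ([7], [14]; see also [12])** *Let $M$ be a compact connected submanifold with constant principal curvatures, lying on a sphere about the origin. Then $M$ is a parallel or focal manifold of a compact isoparametric submanifold $M'$ lying on a sphere about the origin. Each normal space $L$ of $M'$ meets $M$ in a finite set, and $P_LM=\operatorname{conv}(M\cap L)$.*

The first assertion is the theorem of [7], with $M'$ a principal holonomy tube of $M$. The second is Terng's convexity theorem, in which $M\cap L$ is an orbit of the Weyl group. Its focal case follows from the parallel case by taking limits.

Combining Lemma 1, Theorem 12 and Lemma 13 gives the characterization.

**Theorem 14** *Let $S$ be a compact convex set satisfying (A), and let $x^0\in\mathbb R^n$. The following are equivalent.*

*(a) $S$ has the finite perturbation property at $x^0$.*

*(b) $M$ lies on a sphere about $x^0$ and has constant principal curvatures.*

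*(c) Every $c\in\mathbb R^n$ lies in a subspace $L$ such that $S\cap(x^0+L)$ is a polytope and equals $P_{x^0+L}S$.*

**Proof** That (a) implies (b) is the content of Lemma 1 and Theorem 12. The reduction to the affine hull does not affect (b), since vectors orthogonal to that hull are constant normal fields with $B=0$. For the rest, take $x^0=0$.

Assume (b). Given $c$, let $L$ be the normal space of $M'$ at a maximizer of $\langle c,\cdot\rangle$ over $M'$. Then $c\in L$, and by Lemma 13

$$P_LS=\operatorname{conv}(M\cap L)\subseteq S\cap L\subseteq P_LS.$$

This is (c).

Assume (c). Replacing $x\in S$ by $P_Lx$ preserves feasibility and $\langle c,x\rangle$, and does not increase $\|x\|$. So (1) has the same optimal value on $S$ as on the polytope $S\cap L$, and the perturbed problems on the two sets have the same solution. Polytopes satisfy (2) by [10], which gives (a). ∎

As in [3], the result can be read in terms of the proximal point algorithm, which for (1) is $x^{i+1}=P_S(x^i+c/\epsilon)$. Property (2) says that the first step solves (1) when $\epsilon$ is small.

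**Corollary 15** *Let $S$ satisfy (A) and have the finite perturbation property at $x^0$. Then:*

*(a) The property holds at another point $y$ if and only if $y-x^0$ is orthogonal to the affine hull of $S$.*

*(b) For every $c$ and every fixed $\epsilon>0$, the proximal point algorithm started at $x^0$ reaches $\bar S(c)$ in finitely many steps.*

*(c) Every local maximizer of a linear function on $M$ is a global maximizer.*

*(d) If $\bar S(c)=\{p\}$, then the largest admissible $\bar\epsilon$ in (2) is the least eigenvalue of $B(p,c)$.*

**Proof** The points $y$ described in (a) are exactly the centers of spheres containing $M$, so (a) follows from Theorem 14. For (b), Theorem 14(c) shows that the iterates are those of the linear program on $S\cap(x^0+L)$, and these terminate by [13]. Part (c) follows from Theorem 10. For (d), the perturbed solution is $p$ exactly when $c-\epsilon(p-x^0)\in N(p)$. By Theorem 10 this means $B(p,c)\succeq\epsilon I$. ∎

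The conditions of Theorem 14 hold with $x^0=0$ for the convex hull of the symmetric matrices with a prescribed nonconstant spectrum, for the nuclear norm ball of matrices with at least two rows and columns, and for $\operatorname{conv}SO(m)$ with $m\ge2$. In each case $L$ comes from an eigenvalue or singular value decomposition of $c$. Several closely related sets fail, whatever metric is used.

**Corollary 16** *Let $S$ be one of the following sets:*

*(a) $\operatorname{conv}\{(\cos jt,\sin jt)_{j=1}^d\mid t\in\mathbb R\}$, with $d\ge2$;*

*(b) the convex hull of the real unit tensors $u^1\otimes\dots\otimes u^d$, with $d\ge3$ and all factors of dimension at least two;*

*(c) the separable states $\operatorname{conv}\{uu^*\otimes vv^*\}$, where $u\in\mathbb C^l$ and $v\in\mathbb C^m$ are unit vectors and $l,m\ge2$.*

*Then for every quadratic function $\theta$ with positive definite Hessian there is a $c$ such that the minimizer of $-\langle c,x\rangle+\epsilon\theta(x)$ over $S$ lies outside $\bar S(c)$ for all $\epsilon>0$.*

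**Proof** Each set is the convex hull of an orbit of a compact connected group of orthogonal maps, so (A) holds. An affine change of variables makes $\theta=\frac12\|x\|^2$ up to a constant, and preserves (A) and local maximizers. If the perturbed solution $\bar x$ lies in $\bar S(c)$ for one $\epsilon$, it does so for all smaller $\epsilon$, by convexity of $N(\bar x)$. By Corollary 15(c), it therefore suffices to exhibit a nonglobal local maximizer of a linear function on $M$.

In (a), take $\cos t+\cos2t$ at $t=\pi$. In (b), take $c=2e_1^{\otimes d}+e_2^{\otimes d}$ at $e_2^{\otimes d}$. In (c), take $2|u_1v_1|^2+|u_2v_2|^2$ at $u=e_2$, $v=e_2$. In the last two cases the second term has a nondegenerate maximum on $M$ at the given point, and the first term vanishes there to order at least three. ∎

## 4 Finite perturbation without smoothness

We close with two examples outside (A). The first shows that smoothness cannot be weakened to $C^1$. The curve is familiar from the theory of submetries (compare [8]).

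**Example 17** Let $K:=\{x\in\mathbb R^3\mid x_1\ge0,\ x_3=0\}$, with polar cone $K^\circ=\{x\mid x_1\le0,\ x_2=0\}$. Let $M$ consist of the points $(u+v)/\sqrt2$, where $u\in K$ and $v\in K^\circ$ are orthogonal unit vectors. This is a closed $C^1$ curve on the unit sphere, made of four semicircles that bend alternately to the left and to the right. Its principal curvatures are therefore not constant.

Nevertheless, $S=\operatorname{conv}M$ has the finite perturbation property at $0$. By Moreau's decomposition, every $c$ equals $su+tv$ with $s,t\ge0$ and $u,v$ as above, and then $h(c)=(s+t)/\sqrt2$. If $s,t>0$, this formula gives (4) with $\bar x=(u+v)/\sqrt2$. If $t=0<s$, it gives (4) with $\bar x=u/\sqrt2$, the midpoint of the two points $(u\pm e_3)/\sqrt2$ of $M$. The case $s=0<t$ is symmetric, and $c=0$ is trivial.

The second example shows that with no assumption on the extreme points, the property places no restriction on the tangent cone at a point of $S$.

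**Example 18** Let $S$ be the intersection of any closed convex cone $K$ with the unit ball. The projection onto $S$ is $P_K$ followed by the projection onto the ball. So for small $\epsilon$, the point $P_S(c/\epsilon)$ equals $P_Kc/\|P_Kc\|$, or $0$ if $P_Kc=0$. This point solves (1), and $S$ has the finite perturbation property at $0$.

Finally, connectedness is needed in Theorem 14, since every polytope has the property at every $x^0$. We have not classified the sets whose extreme points form a disconnected manifold, nor treated nonquadratic perturbations.
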